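# Combinatorial Multi-armed Bandit with Probabilistically Triggered Arms: The Optimal Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the bounded regret in the combinatorial multi-armed bandit (CMAB) with probabilistically triggered arms (PTAs), when every action triggers each of the $m$ arms with probability at least $p^*$. Sarıtaç and Tekin proved a bound that grows as $(1/p^*)^4$. Hüyük and Tekin reduced this to $(1/p^*)\log(1/p^*)$ for independent arms and an exact oracle. Under the assumptions of Sarıtaç and Tekin, with a $\gamma$-Lipschitz reward and minimum gap $\nabla$, we show that the minimax regret is $\Theta(\gamma^2\log m/(p^*\nabla))$. We then show that the dependence on $p^*$ is exponentially smaller in their two applications, movie recommendation and online influence maximization. Suppose that the reward has triggering probability modulated smoothness with constant $B$, and that an action triggers at most $K$ arms on average. Then the minimax regret is
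$$\Theta\Big(\frac{B^2Km}{\nabla}\log\Big(1+\frac{K}{mp^*}\Big)\Big).$$
The algorithm that attains it works with any approximation oracle and does not know $p^*$, the gap or the horizon. Its regret stays bounded even if only the good actions trigger every arm.

**Keywords:** combinatorial bandits, probabilistic triggering, bounded regret, minimax lower bounds, influence maximization.

## 1 Introduction

In a multi-armed bandit (MAB), a learner repeatedly picks an arm and sees the reward of that arm only. It has to keep testing arms that look inferior, so its regret grows logarithmically with the horizon $T$ (Lai and Robbins 1985).

In the CMAB with PTAs (Chen et al. 2016), the learner picks an action, the action triggers a random set of arms, and the states of these arms are revealed. The model covers recommendation with word-of-mouth effects and online influence maximization (OIM). Sarıtaç and Tekin (2017) showed that the regret is bounded in $T$ when all arm triggering probabilities (ATPs) are at least some $p^*>0$. Their bound holds even for the greedy algorithm, which led them to suggest that exploration may be unnecessary.

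The value of such a bound depends on its size. In OIM, $p^*$ can be exponentially small in the number of nodes, and the existing horizon-free bounds for this model grow faster than $1/p^*$. We find the best possible bounds. Our results are the following.

- Under the assumptions of Sarıtaç and Tekin, the greedy algorithm and Thompson sampling have regret $O(\log m/p^*)$ for fixed gaps and smoothness. The earlier bound was $O((1/p^*)^4+m/p^*)$ (Theorem 2).
- Under triggering probability modulated (TPM) smoothness, an optimistic algorithm has regret $O(\log(1/p^*))$ (Theorem 3).
- The logarithmic bound persists when only the good actions have positive ATPs (Theorem 4). This gives a horizon-free bound for OIM that is polynomial in the size of the graph.
- For Lipschitz rewards, lower bounds match Theorems 2, 3 and 5 up to universal constants. They also locate the value of $p^*$ below which the greedy algorithm stops being optimal (Theorem 6 and Corollary 1).

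Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithms. Section 5 states the bounds, Section 6 applies them, and Section 7 concludes. The appendix contains the proofs.

## 2 Related Work

Chen et al. (2016) proved $O(\log T)$ regret for the CMAB with PTAs. Wang and Chen (2017) introduced TPM smoothness and used it to remove a factor $1/p^*$ from the coefficient of $\log T$. They also showed that this factor is unavoidable in general.

For positive ATPs, Sarıtaç and Tekin (2017) proved bounded regret for a family of upper confidence bound (UCB) policies, CUCB-$\kappa$, and for Combinatorial Thompson Sampling (CTS). The best later bound known to us is that of Hüyük and Tekin (2020) for CTS. Table 1 compares these results with ours.

The closest work on single-play bandits is by Degenne, Garcelon and Perchet (2018). They found that free observations at rate $\epsilon$ give regret of order $\log(1/\epsilon)$. For passive observations, their upper and lower bounds differ by iterated logarithms and by a logarithm of the gap. Section 6.3 removes these terms from the upper bound. Li et al. (2020) study the coefficient of $\log T$ under probabilistic graph feedback. Lattimore and Munos (2014) obtain bounded regret in structured bandits whose optimal action is informative. For full information, the rate $\log m/\nabla$ appears in Mourtada and Gaïffas (2019).

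Our index has a known form. It is the anytime version (Degenne and Perchet 2016) of MOSS (Audibert and Bubeck 2009), with a free rate parameter. At rate one it uses the exploration function of KL-UCB+ (Garivier and Cappé 2011). Ye et al. (2025) use a fixed-horizon MOSS index to prove gap-independent bounds for the CMAB. Our use of the index is different: its logarithm measures the average time between observations of an arm, and this time stays bounded when the ATPs are positive. Other borrowed techniques are credited where they are used.

**Table 1.** Horizon-free regret bounds, up to constants. Here $\nabla=\nabla_{\min}$, $q^*\ge p^*$ is the smallest ATP of a good action, and $\beta$ is the success probability of the oracle.

| Work | Reward | Oracle | Regret |
|---|---|---|---|
| Sarıtaç and Tekin (2017) | $\gamma$-Lipschitz in $\ell_\infty$ | approximate | $\nabla_{\max}\big(\frac1{p^{*4}}+\frac{m\gamma^2}{p^*\nabla^2}\big)$ |
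| Hüyük and Tekin (2020) | Lipschitz, independent arms | exact | $\frac1{p^*}\log\frac1{p^*}$ (other factors omitted) |
| Theorem 2 | $\gamma$-Lipschitz in $\ell_\infty$ | approximate | $\frac{\gamma^2\log m}{p^*\nabla}$ (tight) |
| Theorem 3 | TPM | approximate | $\frac{B^2Km}{\nabla}\log\big(1+\frac K{mp^*}\big)$ (tight) |
| Theorem 4 | TPM, $p^*=0$ allowed | approximate | $\frac{B^2Km}{\nabla}\log\big(1+\frac K{\beta mq^*}\big)$ |

## 3 Problem Formulation

There are $m$ arms and a finite action set $\mathcal S$. In epoch $t$ the learner selects $S_t\in\mathcal S$. A state vector $X^{(t)}\in[0,1]^m$ is drawn, independently of the past, from an unknown distribution with mean $\mu$. Its coordinates may be dependent. A set of arms $\tau_t\sim D^{\rm trig}(S_t,X^{(t)})$ is triggered, and the learner observes $X_i^{(t)}$ for $i\in\tau_t$.

The observations are unbiased: under every action,
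$$\mathbb E\big[(X_i-\mu_i)\mathbf 1\{i\in\tau\}\big]=0. \tag{1}$$
This condition is explicit in Wang and Chen (2017) and implicit in Sarıtaç and Tekin (2017).

The expected reward of $S$ is $r_\mu(S)$, where $r_\theta(S)\ge0$ is defined for all $\theta\in[0,1]^m$. Let $S^*$ maximize $r_\mu$. The learner has an $(\alpha,\beta)$-approximation oracle, with $\alpha,\beta\in(0,1]$. On input $\theta$, it returns with probability at least $\beta$ an action $S$ such that $r_\theta(S)\ge\alpha\max_{S'}r_\theta(S')$. The regret is
$$\mathrm{Reg}(T)=T\alpha\beta\, r_\mu(S^*)-\mathbb E\sum_{t=1}^Tr_\mu(S_t).$$

Let $\mathrm{gap}(S)=\alpha r_\mu(S^*)-r_\mu(S)$. An action is *bad* if its gap is positive, and *good* otherwise. We assume that a bad action exists, since otherwise the regret is nonpositive. The smallest and largest positive gaps are $\nabla_{\min}$ and $\nabla_{\max}$.

Let $p_i^S$ be the probability that $S$ triggers arm $i$, and put
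$$p_i=\min_Sp_i^S,\qquad p^*=\min_ip_i,\qquad q^*=\min_i\min_{S\text{ good}}p_i^S .$$
Logarithms are natural, $x_+=\max\{x,0\}$, and $\log_+x=\log\max\{x,1\}$.

The first two assumptions are those of Chen et al. (2016) and Sarıtaç and Tekin (2017).

**Assumption 1.** There is a continuous, strictly increasing $f$ with $f(0)=0$ such that $|r_\theta(S)-r_{\theta'}(S)|\le f(\|\theta-\theta'\|_\infty)$ for all $S,\theta,\theta'$.

We set $f^{-1}(y)=\infty$ when $y$ lies above the range of $f$.

**Assumption 2.** For every $S$, $r_\theta(S)$ is nondecreasing in each coordinate of $\theta$.

**Assumption 3.** There are $B>0$, $K\in(0,m]$ and weights $0\le w_i^S\le p_i^S$ with $\sum_iw_i^S\le K$ such that, for all $S$ and $\theta$,
$$|r_\theta(S)-r_\mu(S)|\le B\sum_iw_i^S|\theta_i-\mu_i| .$$

TPM smoothness gives Assumption 3 with $w_i^S=p_i^S$. In that case $K$ bounds the expected number of triggered arms. Smaller weights describe actions that reveal arms on which their reward does not depend. The learner does not know the weights. Our bounds are governed by the ratio
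$$\rho=mp^*/K,$$
which is at most one when $w_i^S=p_i^S$.

## 4 Learning Algorithms

Let $N_i^t$ be the number of observations of arm $i$ before epoch $t$, and let $\hat\mu_i^t$ be their mean. Each algorithm forms a vector $\theta^t\in[0,1]^m$ and plays the oracle's answer to it.

### 4.1 CAM-$\lambda$

**Algorithm 1: Combinatorial Anytime MOSS with rate $\lambda\ge0$ (CAM-$\lambda$).** In each epoch $t=1,2,\dots$:

1. For each arm $i$, set $\theta_i^t=1$ if $N_i^t=0$. Otherwise set
$$\theta_i^t=\min\Bigg\{1,\ \hat\mu_i^t+\sqrt{\frac{2}{N_i^t}\log_+\frac{\lambda t}{N_i^t}}\Bigg\}.$$
2. Call the oracle on $\theta^t$ and play its output $S_t$.
3. Update the counts and means of the arms in $\tau_t$.

An arm receives a bonus only while its observation frequency $N_i^t/t$ is below $\lambda$. CAM-$0$ is the greedy algorithm CUCB-$0$ of Sarıtaç and Tekin. The choice $\lambda=K/m$ will be optimal under Assumption 3, and the choice $\lambda=1$ needs no knowledge of the instance.

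### 4.2 CTS

For binary states, CTS draws $\theta_i^t$ from $\mathrm{Beta}(s+1,N_i^t-s+1)$, where $s$ is the number of ones observed from arm $i$. A state $x\in[0,1]$ is first replaced by a Bernoulli$(x)$ draw (Agrawal and Goyal 2012). This preserves (1), so we treat the states as binary when analyzing CTS.

## 5 Regret Analysis

We begin with a bound on the estimation error. It holds from the first epoch, whereas the corresponding bounds of Sarıtaç and Tekin start after order $(1/p^*)^4$ epochs. In Theorems 1 and 2, read $\lambda=0$ for CTS.

**Theorem 1.** Let $p^*>0$. For CAM-$\lambda$ and for CTS, every arm $i$, every $t\ge1$ and every $x>0$,
$$\Pr(|\theta_i^t-\mu_i|\ge x)\le4(1+\lambda/p^*)\,e^{-p^*tx^2/32}.$$

### 5.1 Regret Analysis under Bounded Smoothness

**Theorem 2.** Let Assumption 1 hold, let $p^*>0$, and put $L=\log(4em(1+\lambda/p^*))$. For CAM-$\lambda$ and for CTS, and for all $T$,
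$$\mathrm{Reg}(T)\le\int_0^{\nabla_{\max}}\min\Big\{T,\ \frac{32L}{p^*\,[f^{-1}(\max\{y,\nabla_{\min}\}/2)]^2}\Big\}\,dy\le\frac{32L\,\nabla_{\max}}{p^*\delta^2},$$
where $\delta=f^{-1}(\nabla_{\min}/2)$. If $f(x)=\gamma x^\omega$ with $\omega\in(0,1]$, then
$$\mathrm{Reg}(T)\le\frac{2}{2-\omega}\min\Big\{\frac{32L(2\gamma)^{2/\omega}}{p^*\,\nabla_{\min}^{2/\omega-1}},\ \ 2\gamma\Big(\frac{32L}{p^*}\Big)^{\omega/2}T^{1-\omega/2}\Big\}.$$

For CUCB-$0$ and CTS we have $L=\log(4em)$. Theorems 3 and 6 of Sarıtaç and Tekin give order $\nabla_{\max}((1/p^*)^4+m/(p^*\delta^2))$ for the same two algorithms.

### 5.2 Regret Analysis for CAM-$\lambda$

Throughout this subsection Assumptions 2 and 3 hold, and $T$ is arbitrary. Let $I$ be the set of arms that have positive weight in some bad action. For $i\in I$, let $\nabla^{(i)}$ be the smallest gap of such an action.

**Theorem 3.** For $\lambda>0$, CAM-$\lambda$ satisfies
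$$\mathrm{Reg}(T)\le\frac{56B^2K^2}{\lambda\nabla_{\min}}+\sum_{i\in I}\frac{32B^2K}{\nabla^{(i)}}\Big(4+\log_+\min\Big\{\frac{2\lambda}{p_i},\frac{\lambda T(\nabla^{(i)})^2}{64B^2K^2}\Big\}\Big). \tag{2}$$
For $\lambda=K/m$ and any $0<\nabla\le\nabla_{\min}$,
$$\mathrm{Reg}(T)\le\frac{B^2Km}{\nabla}\Big(184+32\log_+\min\Big\{\frac{2K}{mp^*},\frac{T\nabla^2}{64B^2Km}\Big\}\Big). \tag{3}$$
For $\lambda=K/m$ we also have $\mathrm{Reg}(T)\le31B\sqrt{KmT}$.

Here $1/0=\infty$. Thus one algorithm has logarithmic regret on every instance, and bounded regret as soon as $p^*>0$.

The next theorem weakens the positivity condition itself. With an exact oracle and a unique optimal action, it asks only that this one action can trigger every arm.

**Theorem 4.** Let $q^*>0$, where $p^*$ may be zero. For $\lambda\ge K/m$, CAM-$\lambda$ satisfies
$$\mathrm{Reg}(T)\le\frac{B^2Km}{\nabla_{\min}}\Big(368+64\log\Big[\frac\lambda\beta\Big(\frac mK+\frac2{q^*}\Big)\Big]\Big).$$

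The bound (3) stops improving when $\rho$ is large. The regret itself continues to decrease.

**Theorem 5.** Let $\rho\ge1$. For $0\le\lambda\le p^*$, and in particular for $\lambda=K/m$ and $\lambda=0$, CAM-$\lambda$ satisfies
$$\mathrm{Reg}(T)\le512\,\frac{B^2Km}{\nabla_{\min}}\cdot\frac{9+\log\rho}{\rho}.$$

### 5.3 Lower Bounds

Fix $m$, $K>0$, $B>0$, $p$ and $\nabla$ with
$$\lceil K\rceil\le m/2,\qquad0\le p\le\min\{1,K\},\qquad0<\nabla\le BK/8 .$$
Let $\mathcal C$ be the class of instances with $m$ arms and $\alpha=\beta=1$ that satisfy Assumptions 2 and 3 with constants $B,K$, and have $p^*\ge p$ and $\nabla_{\min}\ge\nabla$. In this subsection and its proofs,
$$U=B^2Km/\nabla,\qquad\rho=mp/K .$$

**Theorem 6.** There is a universal constant $c>0$ with the following properties.

(a) For every algorithm and every $T$, some instance in $\mathcal C$ has
$$\mathrm{Reg}(T)\ge c\,U\log\big(1+\min\{1/\rho,\ T\nabla/U\}\big).$$

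(b) Let $\rho\ge1$ and $T\ge U\log(e\rho)/(\rho\nabla)$. For every algorithm, some instance in $\mathcal C$ has
$$\mathrm{Reg}(T)\ge c\,U\log(e\rho)/\rho .$$

(c) Let $p>0$. On some instance in $\mathcal C$, CUCB-$0$ has $\lim_{T\to\infty}\mathrm{Reg}(T)\ge c\,U/\rho$.

Parts (a) and (b) hold even if the algorithm knows all five parameters, the reward function and the triggering function.

**Corollary 1.**

(i) Up to universal constants, the minimax regret over $\mathcal C$ is
$$\begin{cases}U\log\big(1+\min\{1/\rho,\ T\nabla/U\}\big)&\text{if }\rho\le1\text{ and }T\ge U/\nabla,\\[3pt] U\log(e\rho)/\rho&\text{if }\rho\ge1\text{ and }T\ge U\log(e\rho)/(\rho\nabla).\end{cases}$$
CAM-$K/m$ attains it in both cases.

(ii) Let $m\ge2$, $0<p\le1$, $0<\nabla\le\gamma/8$ and $T\ge\gamma^2\log(em)/(p\nabla^2)$. Consider the instances that satisfy Assumptions 1 and 2 with $f(x)=\gamma x$, and have $p^*\ge p$ and $\nabla_{\min}\ge\nabla$. Their minimax regret is $\Theta(\gamma^2\log m/(p\nabla))$. CUCB-$0$ and CTS attain it.

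Part (ii) shows that Assumptions 1 and 2 alone cannot give a logarithmic dependence on $p^*$. Under Assumption 3, the greedy algorithm is order-optimal when $\rho\ge1$. When $\rho$ is small, it pays $1/\rho$ where $\log(1/\rho)$ is achievable.

For $\rho\le1$, the instances in the proof of Theorem 6 are TPM smooth with constant $B$, and their actions trigger at most $3K$ arms on average. So the first rate in (i) is also tight for TPM smoothness in its original form.

## 6 Illustrative Results

We evaluate the bounds analytically on three problems.

### 6.1 Movie Recommendation

Sarıtaç and Tekin recommend a set $S$ of $k$ movies, out of $n_L$, to $n_R$ users. The arm $(i,j)$ is triggered with probability $p^S_{ij}=1$ if $i\in S$, and with probability $p^*$ otherwise. The expected reward is
$$r_\theta(S)=\sum_j\Big(1-\prod_i(1-p_{ij}^S\theta_{ij})\Big).$$
Its derivative in $\theta_{ij}$ lies in $[0,p_{ij}^S]$, so Assumptions 2 and 3 hold with $B=1$. If $p^*\le k/n_L\le1/2$, we can take $K=2kn_R$. By (3), CAM-$\lambda$ with $\lambda=2k/n_L$ has regret
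$$O\Big(\frac{k\,n_Ln_R^2}{\nabla_{\min}}\log\frac{ek}{p^*n_L}\Big).$$

### 6.2 Online Influence Maximization

Consider the independent cascade model on a graph $(V,E)$, with the edges as arms. The reward is monotone, and it is TPM smooth with $B\le|V|$ (Wang and Chen 2017, Lemma 2). Suppose that every good seed set reaches every node along at most $d$ edges, each of probability at least $\mu_0$. Then $q^*\ge\mu_0^d$. Theorem 4 with $K=m=|E|$ shows that CAM-$1$ has regret
$$O\Big(\frac{|V|^2|E|^2}{\nabla_{\min}}\Big(d\log\frac1{\mu_0}+\log\frac e\beta\Big)\Big).$$
The earlier horizon-free bounds need every seed set to reach every edge, and they can be exponential in $d$.

### 6.3 Bandits with Free Observations

In a single-play bandit with rewards in $[0,1]$, suppose that arm $i$ is revealed with probability $p_i>0$ when it is not played. Assumption 3 holds with $B=K=1$, and $\nabla^{(i)}$ is the usual gap of arm $i$. By (2), CAM-$1$ has regret
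$$O\Big(\sum_{i\text{ suboptimal}}\frac{\log(e/p_i)}{\nabla^{(i)}}\Big).$$
The passive-observer bound of Degenne et al. (2018) has the additional term $\max\{\log(1/(e(\nabla^{(i)})^2)),\log\log(20/p_i)\}$ in each numerator.

## 7 Conclusion

With positive ATPs, the optimal regret scales as $1/p^*$ under $\ell_\infty$-Lipschitz smoothness and as $\log(1/p^*)$ under TPM smoothness. Under Assumption 3, the greedy algorithm is order-optimal precisely when $p^*$ is at least of order $K/m$.

Two questions remain. Our lower bounds concern Lipschitz rewards, and we do not know whether Theorem 2 is tight for nonlinear $f$. We also do not know whether the rates in Corollary 1(i) can be attained without knowing $K$.

## 8 Appendix

### 8.1 Preliminaries

Fix $T$. Let $\mathcal F_t$ be generated by everything up to and including the choice of $S_t$. Then $\Pr(i\in\tau_t\mid\mathcal F_t)=p_i^{S_t}$.

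Let $\mathcal E_t$ be the event that $r_{\theta^t}(S_t)\ge\alpha\max_Sr_{\theta^t}(S)$. Given the first $t-1$ epochs, it has probability at least $\beta$. Define
$$g_t=\mathbf 1_{\mathcal E_t}\,\mathrm{gap}(S_t)_+,\qquad G=\sum_{t\le T}\mathbb Eg_t,\qquad M(y)=\sum_{t\le T}\Pr(g_t\ge y).$$
Rewards are nonnegative, so $\mathbb Er_\mu(S_t)\ge\mathbb E[\mathbf 1_{\mathcal E_t}r_\mu(S_t)]\ge\alpha\beta r_\mu(S^*)-\mathbb Eg_t$. Also $g_t\in\{0\}\cup[\nabla_{\min},\nabla_{\max}]$. Hence
$$\mathrm{Reg}(T)\le G\le\int_0^{\nabla_{\max}}M(\max\{y,\nabla_{\min}\})\,dy. \tag{4}$$
On $\mathcal E_t$ we have $r_{\theta^t}(S_t)\ge\alpha r_{\theta^t}(S^*)$, and therefore
$$\mathrm{gap}(S_t)\le\alpha\big(r_\mu(S^*)-r_{\theta^t}(S^*)\big)+\big(r_{\theta^t}(S_t)-r_\mu(S_t)\big). \tag{5}$$

In the proofs of the upper bounds, we let every arm be revealed in every epoch after $T$. This does not change the first $T$ epochs. For a fixed arm $i$, let $\sigma_s<\infty$ be the epoch of its $s$th observation, let $Y_s$ be the observed value, and let $\bar Y_s=(Y_1+\dots+Y_s)/s$.

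If an event $H$ is determined by $Y_1,\dots,Y_{s-1}$, then $H\cap\{N_i^t=s-1\}\in\mathcal F_t$. By (1),
$$\mathbb E[(Y_s-\mu_i)\mathbf 1_H]=\sum_t\mathbb E\big[(X_i^{(t)}-\mu_i)\mathbf 1\{i\in\tau_t\}\mathbf 1_{H\cap\{N_i^t=s-1\}}\big]=0 .$$
So the $Y_s-\mu_i$ are martingale differences with range one. The maximal Hoeffding–Azuma inequality gives, for either sign and $a>0$,
$$\Pr\big(\exists s\le n:\ \pm s(\bar Y_s-\mu_i)\ge a\big)\le e^{-2a^2/n}. \tag{6}$$

Each epoch reveals arm $i$ with conditional probability at least $p_i$. Thus $N_i^{n+1}$ stochastically dominates a $\mathrm{Bin}(n,p_i)$ variable. Comparison with geometric waiting times and the Chernoff bound give
$$\mathbb E\sigma_s\le s/p_i,\qquad\Pr(N_i^{n+1}\le p^*n/2)\le e^{-p^*n/8}. \tag{7}$$
Finally, comparison with an integral gives, for $C\ge0$ and $a>0$,
$$\sum_{s\ge1}\min\{1,Ce^{-as}\}\le(1+\log_+C)/a. \tag{8}$$

### 8.2 Proof of Theorem 1

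The claim is trivial if $x>1$ or $t=1$, so let $x\le1$ and $t\ge2$. Write $p=p^*$, $N=N_i^t$ and $Z=\sum_{j<t}(X_i^{(j)}-\mu_i)\mathbf 1\{i\in\tau_j\}$. We have $1-e^{-x^2/2}\ge x^2/4$ and $t-1\ge t/2$. Binomial domination then gives
$$\mathbb Ee^{-Nx^2/2}\le\exp\big(-p(t-1)(1-e^{-x^2/2})\big)\le e^{-ptx^2/8}. \tag{9}$$

By (1) and Hoeffding's lemma, applied epoch by epoch, $\mathbb E\exp(\pm2xZ-x^2N/2)\le1$. On the event $F_\pm=\{\pm Z\ge xN/2\}$, the exponent is at least $x^2N/2$. By Cauchy–Schwarz and (9),
$$\Pr(F_\pm)\le\big(\mathbb E[\mathbf 1_{F_\pm}e^{Nx^2/2}]\;\mathbb Ee^{-Nx^2/2}\big)^{1/2}\le e^{-ptx^2/16}.$$
Outside $F_+\cup F_-$ we have $N\ge1$ and $|\hat\mu_i^t-\mu_i|<x/2$. It remains to bound the probability of $F=\{N\ge1,\ |\theta_i^t-\hat\mu_i^t|\ge x/2\}$.

For CAM-$\lambda$, the event $F$ implies $\lambda t/N\ge e^{Nx^2/8}$. Then either $N<pt/4$, or the deterministic inequality $4\lambda/p\ge e^{ptx^2/32}$ holds. By (7),
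$$\Pr(F)\le e^{-pt/16}+(4\lambda/p)e^{-ptx^2/32}.$$

For CTS, condition on the first $t-1$ epochs, with $N\ge1$. If $y=\hat\mu_i^t+x/2\le1$, the beta–binomial identity (Agrawal and Goyal 2012, Fact 1) and Hoeffding's inequality give
$$\Pr(\theta_i^t\ge y)=\Pr(\mathrm{Bin}(N+1,y)\le N\hat\mu_i^t)\le\Pr(\mathrm{Bin}(N,y)\le N\hat\mu_i^t)\le e^{-Nx^2/2}.$$
If $y>1$ the probability is zero. The lower tail is symmetric, so $\Pr(F)\le2e^{-ptx^2/8}$ by (9).

In both cases, adding the bounds for $F_+$, $F_-$ and $F$ proves the theorem. ∎

### 8.3 Proof of Theorem 2

By (5) and Assumption 1, $g_t\le2f(\|\theta^t-\mu\|_\infty)$. Let $x=f^{-1}(y/2)$. Theorem 1, a union bound over the arms, and (8) give
$$M(y)\le\sum_{t\le T}\min\big\{1,\ 4m(1+\lambda/p^*)e^{-p^*tx^2/32}\big\}\le\min\Big\{T,\frac{32L}{p^*x^2}\Big\}.$$
The first claim follows from (4).

For $f(x)=\gamma x^\omega$, we obtain $M(y)\le\min\{T,Hy^{-2/\omega}\}$ with $H=32L(2\gamma)^{2/\omega}/p^*$. For every $y_0>0$,
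$$\int_0^\infty H\max\{y,y_0\}^{-2/\omega}dy=\frac2{2-\omega}Hy_0^{1-2/\omega}.$$
The choices $y_0=\nabla_{\min}$ and $y_0=(H/T)^{\omega/2}$ give the two remaining bounds. ∎

### 8.4 Proof of Theorem 3

Let $u_i^t=(\mu_i-\theta_i^t)_+$ and $o_i^t=(\theta_i^t-\mu_i)_+$ be the underestimate and the overestimate of arm $i$. The first lemma uses the peeling argument from the analysis of MOSS. It needs no condition on the ATPs.

**Lemma 1.** For $\lambda,\epsilon>0$, we have $\sum_{t\le T}\mathbb E(u_i^t-\epsilon)_+\le7/(\lambda\epsilon)$.

*Proof.* If $u_i^t\ge x>0$, then for some $s\ge1$,
$$s(\mu_i-\bar Y_s)\ge sx+\sqrt{2s\log_+(\lambda t/s)}.$$
For $2^k\le s<2^{k+1}$, the square of the right side is at least $4^kx^2+2^{k+1}\log_+(\lambda t/2^{k+1})$. Apply (6) with $n=2^{k+1}$ and sum over $k$:
$$\Pr(u_i^t\ge x)\le\frac4{(\lambda t)^2}\sum_{k\ge0}4^ke^{-2^kx^2}\le\frac{32}{3(\lambda t)^2}\int_0^\infty ze^{-zx^2}dz\le\frac{11}{(\lambda tx^2)^2}.$$
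The middle step uses $\int_{2^{k-1}}^{2^k}z\,dz=\frac38\,4^k$. It follows that
$$\sum_t\Pr(u_i^t\ge x)\le\int_0^\infty\min\Big\{1,\frac{11}{(\lambda tx^2)^2}\Big\}dt\le\frac7{\lambda x^2}.$$
Integrate over $x\ge\epsilon$. ∎

The second lemma is the main step. It bounds the total cost of optimism by the logarithm of a mean waiting time.

**Lemma 2.** Suppose that $a,A\ge0$ and $\mathbb E\min\{\sigma_{s+1},T\}\le as+A$ for all $s\ge1$. Then for $\epsilon>0$,
$$\sum_{t\le T}\mathbb E\big[p_i^{S_t}(o_i^t-\epsilon)_+\big]\le\frac4\epsilon\Big(4+\log_+\big(\lambda a+\lambda A\epsilon^2/4\big)\Big).$$

*Proof.* Since $o_i^t$ is $\mathcal F_t$-measurable, we may replace $p_i^{S_t}$ by $\mathbf 1\{i\in\tau_t\}$ inside the expectation, as in Liu et al. (2023). The left side becomes
$$\sum_{s\ge0}\mathbb E\big[\mathbf 1\{\sigma_{s+1}\le T\}\,(o_i^{\sigma_{s+1}}-\epsilon)_+\big]. \tag{10}$$
The term $s=0$ is at most $(1-\epsilon)_+\le1/\epsilon$. For $s\ge1$, define
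$$b_s=\sqrt{\frac2s\log_+\frac{\lambda\min\{\sigma_{s+1},T\}}s}.$$
Arm $i$ has exactly $s$ observations at the start of epoch $\sigma_{s+1}$. So the term $s$ is at most
$$\mathbb E(\bar Y_s-\mu_i-\epsilon/2)_++\mathbb E(b_s-\epsilon/2)_+ .$$
By (6), the first parts sum to at most $\int_{\epsilon/2}^\infty\sum_{s\ge1}e^{-2sx^2}dx\le1/\epsilon$.

For the second parts, Markov's inequality gives
$$\Pr(b_s>x)=\Pr\big(\lambda\min\{\sigma_{s+1},T\}>se^{sx^2/2}\big)\le\lambda(a+A/s)e^{-sx^2/2}. \tag{11}$$
Bound the terms with $s<x^{-2}$ by one, and apply (8) to the others. With $\ell=\log_+(\lambda a+\lambda A\epsilon^2/4)$ and $x\ge\epsilon/2$, this gives
$$\sum_{s\ge1}\Pr(b_s>x)\le\frac{3+2\log_+(\lambda a+\lambda Ax^2)}{x^2}\le\frac{3+2\ell+4\log(2x/\epsilon)}{x^2}.$$
The integral of the right side over $x\ge\epsilon/2$ is $(14+4\ell)/\epsilon$. The three contributions add up to $(16+4\ell)/\epsilon$. ∎

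We now prove the theorem. By Assumption 2, $r_{\theta^t}(S^*)\ge r_{\mu-u^t}(S^*)$ and $r_{\theta^t}(S_t)\le r_{\mu+o^t}(S_t)$. Then (5) and Assumption 3 give
$$g_t\le B\sum_i\big(w_i^{S^*}u_i^t+w_i^{S_t}o_i^t\big)\le2BK. \tag{12}$$

Next we use the reverse amortization of Wang and Chen (2017). Suppose that $\epsilon_0\le g_t/(4BK)$, and that $\epsilon_i\le g_t/(4BK)$ whenever $w_i^{S_t}>0$. The parts of the errors below these thresholds contribute at most $g_t/2$ to (12). Hence
$$g_t\le2B\sum_i\Big(w_i^{S^*}(u_i^t-\epsilon_0)_++w_i^{S_t}(o_i^t-\epsilon_i)_+\Big). \tag{13}$$

Take $\epsilon_0=\nabla_{\min}/(4BK)$ and $\epsilon_i=\nabla^{(i)}/(4BK)$ for $i\in I$. Then (13) holds whenever $g_t>0$, and only arms in $I$ contribute overestimates. Sum over $t$, use $w_i^{S_t}\le p_i^{S_t}$, and apply Lemmas 1 and 2. In Lemma 2 we may take $(a,A)=(0,T)$. If $p_i>0$, we may also take $(a,A)=(2/p_i,0)$, by (7). This proves (2).

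Now let $\lambda=K/m$, fix $y>0$, and set every threshold to $y/(4BK)$. Then (13) holds whenever $g_t\ge y$, and the same steps give
$$\sum_{t\le T}\mathbb E[g_t\mathbf 1\{g_t\ge y\}]\le\frac{B^2Km}y\Big(184+32\log_+\min\Big\{\frac{2K}{mp^*},\frac{Ty^2}{64B^2Km}\Big\}\Big).$$
The choice $y=\nabla$ proves (3). The choice $y=8B\sqrt{Km/T}$ gives $G\le Ty+184B^2Km/y=31B\sqrt{KmT}$. ∎

### 8.5 Proof of Theorem 4

Bad actions may now delay the observations of an arm. We bound this delay in terms of $G$ and then solve for $G$.

Let $\zeta=\min\{\sigma_{s+1},T\}$. The event $\{t\le\zeta\}$ is determined by the first $t-1$ epochs. On $\mathcal E_t$, either $S_t$ is good and $p_i^{S_t}\ge q^*$, or $g_t\ge\nabla_{\min}$. Therefore
$$\beta\,\mathbb E\zeta\le\mathbb E\sum_{t\le\zeta}\mathbf 1_{\mathcal E_t}\le\mathbb E\sum_{t\le\zeta}\Big(\frac{p_i^{S_t}}{q^*}+\frac{g_t}{\nabla_{\min}}\Big)\le\frac{s+1}{q^*}+\frac G{\nabla_{\min}}.$$
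The last step holds because $\mathbb E\sum_{t\le\zeta}p_i^{S_t}$ is the expected number of observations of arm $i$ up to epoch $\zeta$. So Lemma 2 applies with $a=2/(\beta q^*)$ and $A=G/(\beta\nabla_{\min})$.

Set every threshold in (13) to $\epsilon=\nabla_{\min}/(4BK)$, and define
$$z=\frac{G\nabla_{\min}}{B^2Km},\qquad\Lambda=\frac\lambda\beta\Big(\frac mK+\frac2{q^*}\Big)\ge1 .$$
Then
$$\lambda a+\frac{\lambda A\epsilon^2}4=\frac\lambda\beta\Big(\frac2{q^*}+\frac mK\cdot\frac z{64}\Big)\le\Lambda\Big(1+\frac z{64}\Big).$$
Since $\lambda\ge K/m$, inequality (13) and Lemmas 1 and 2 yield
$$z\le56+32\big(4+\log\Lambda+\log(1+z/64)\big)\le184+32\log\Lambda+z/2 .$$
As $G\le T\nabla_{\max}$ is finite, $z\le368+64\log\Lambda$. ∎

### 8.6 Proof of Theorem 5

Write $p=p^*$. We bound $M(y)$. By (12) we may assume that $y\le2BK$, so that $\epsilon=y/(4BK)\le1/2$. Put
$$t_0=\Big\lceil\frac{16\log\rho}{p\epsilon^2}\Big\rceil,\qquad s_0=\frac{pt_0}2,\qquad\text{so that }e^{-s_0\epsilon^2/8}\le\frac1\rho .$$
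Applying (13) to the epochs after $t_0$ with $g_t\ge y$ gives
$$M(y)\le t_0+\frac1{2K\epsilon}\sum_i\sum_{t_0<t\le T}\mathbb E\Big[w_i^{S^*}(u_i^t-\epsilon)_++p_i^{S_t}(o_i^t-\epsilon)_+\Big]. \tag{14}$$

*Underestimates.* Theorem 1 and $\lambda\le p$ give $\sum_t\Pr(u_i^t\ge x)\le256/(px^2)$. Integrating over $x\ge\epsilon$ shows that the underestimates contribute at most $256K/(p\epsilon)$ to the double sum.

*Overestimates.* The contribution of arm $i$ is (10), restricted to the event $\sigma_{s+1}>t_0$. For $s\le s_0$, (7) gives $\Pr(\sigma_{s+1}>t_0)\le e^{-s_0/4}$. These terms sum to at most
$$(s_0+1)e^{-s_0/4}\le8e^{-s_0/8}\le4/(\rho\epsilon).$$
For $s>s_0$ and $x\in[\epsilon,1]$, use (6), and (11) with $(a,A)=(2/p,0)$:
$$\Pr(\sigma_{s+1}\le T,\ o_i^{\sigma_{s+1}}>x)\le\Pr(\bar Y_s-\mu_i>x/2)+\Pr(b_s>x/2)\le3e^{-sx^2/8}.$$
The sum over $s>s_0$ is at most $3e^{-s_0x^2/8}(1+8/x^2)\le27/(\rho x^2)$. Its integral over $[\epsilon,1]$ is at most $27/(\rho\epsilon)$. So the $m$ arms together contribute at most $31m/(\rho\epsilon)=31K/(p\epsilon)$.

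Substituting in (14), and using $1\le1/(4p\epsilon^2)$ for the rounding of $t_0$, we get
$$M(y)\le\frac{16\log\rho+144}{p\epsilon^2}=\frac{256B^2K^2(9+\log\rho)}{py^2}.$$
The theorem follows from (4) and $K/p=m/\rho$. ∎

### 8.7 Proof of Theorem 6

The construction uses groups of identical arms, as in Kveton et al. (2015). It scales rewards by an inverse triggering probability, as in Wang and Chen (2017). Put
$$k=\lceil K\rceil,\quad n=\lfloor m/k\rfloor\ge2,\quad w=K/k,\quad v=\max\{w,p\},\quad\epsilon=\nabla/(BK)\le1/8 .$$
If $K\le1$ then $w=K\ge p$, and otherwise $w>1/2$. So $w\le v\le2w$, and
$$\frac m{4K}\le\frac nv\le\frac mK,\qquad\frac\nabla{\epsilon^2}=\frac{UK}m. \tag{15}$$

Form $n$ groups of $k$ arms. The arms of a group share one state, and different groups are independent. Leftover arms have state zero and are triggered with probability $p$.

There are $n$ actions. Action $j$ triggers group $j$ with probability $v$ and each other group with probability $p$. All triggering events are independent of one another and of the states. The reward of action $j$ is $Bw/v$ times the sum of the observed states in group $j$, so it reveals nothing beyond the observations. Thus
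$$r_\theta(j)=Bw\sum_{i\in\text{group }j}\theta_i .$$
Assumptions 2 and 3 hold, and a difference of $\epsilon$ between two group means produces a gap of $\nabla$.

Let $n_j(t)$ count the plays of action $j$ in the first $t$ epochs. Let $\mathcal R$ be the supremum of the algorithm's regret at time $T$ over the instances of this form in $\mathcal C$. Since $\alpha=\beta=1$, the regret at any time $t\le T$ is also at most $\mathcal R$. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Part (a).** We use a two-point test with a known gap, in the manner of Bubeck, Perchet and Rigollet (2013). Following Degenne et al. (2018), we apply it before the free observations become informative.

All states are Bernoulli. Under $P_1$, group 1 has mean $1/2+\epsilon$ and the others have mean $1/2$. For $j\ge2$, the instance $P_j$ is obtained from $P_1$ by raising the mean of group $j$ to $1/2+2\epsilon$. All these instances are in $\mathcal C$. Let
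$$t=\min\Big\{T,\Big\lfloor\frac1{11p\epsilon^2}\Big\rfloor\Big\},\qquad W=\frac{\nabla(n-1)}{11v\epsilon^2}.$$
By (15), $U/88\le W\le U/11$ and $t\nabla/U\ge\frac1{22}\min\{1/\rho,T\nabla/U\}$.

Some $j\ge2$ has $\mathbb E_{P_1}n_j(t)\le\mathcal R/(\nabla(n-1))$. Also $\mathrm{kl}(\frac12,\frac12+2\epsilon)=-\frac12\log(1-16\epsilon^2)\le11\epsilon^2$. By the chain rule, the laws of the first $t$ epochs satisfy
$$\mathrm{KL}(P_1\|P_j)\le11\epsilon^2\big(v\,\mathbb E_{P_1}n_j(t)+pt\big)\le\mathcal R/W+1 .$$

The Bretagnolle–Huber inequality states that $P(H)+Q(H^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $H$ (Lattimore and Szepesvári 2020, Theorem 14.2). With $H=\{n_1(t)\le t/2\}$, it gives
$$2\mathcal R\ge\frac{t\nabla}2\big(P_1(H)+P_j(H^c)\big)\ge\frac{t\nabla}4e^{-\mathcal R/W-1}.$$
So $z=\mathcal R/W$ satisfies $ze^z\ge t\nabla/(8eW)$. Since $ze^z\le e^{2z}-1$,
$$\mathcal R\ge\frac W2\log\Big(1+\frac{t\nabla}{8eW}\Big)\ge\frac U{176}\log\Big(1+\frac{\min\{1/\rho,T\nabla/U\}}{16e}\Big).$$
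Part (a) follows because $\log(1+ax)\ge a\log(1+x)$ for $a\in[0,1]$ and $x\ge0$.

**Part (b).** The condition on $T$ gives $T\nabla/U\ge1/\rho$. If $\rho\le e^8$, the claim follows from (a), since $\log(1+1/\rho)\ge1/(2\rho)$.

Let $\rho>e^8$. Put $h=p/(2v)\le1/2$ and $\ell=\log(hn)$. By (15), $\rho/8\le hn\le\rho/2$. Hence $\ell\ge\frac12\log(e\rho)\ge4$. Let $t=\lfloor\ell/(32p\epsilon^2)\rfloor$, so that $\ell/(64p\epsilon^2)\le t\le T$.

Under the reference law $Q_0$, every group is Bernoulli$(1/2)$. The instance $Q_j\in\mathcal C$ raises the mean of group $j$ to $1/2+\epsilon$. Let $H_j=\{n_j(t)\ge ht\}$. At most $1/h$ of these events can occur together. So some $j$ has $Q_0(H_j)\le1/(hn)=e^{-\ell}$.

Stop the interaction when $n_j$ first reaches $ht$, or at epoch $t$ if that comes first. The stopped history determines $H_j$. The expected number of observations of group $j$ in it is at most $v(ht+1)+pt\le2pt+1$. Since $\mathrm{kl}(\frac12+\epsilon,\frac12)\le4\epsilon^2$, the chain rule for the stopped history gives
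$$\mathrm{KL}(Q_j\|Q_0)\le4\epsilon^2(2pt+1)\le\ell/4+1/16 .$$
Data processing and the inequality $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ then give
$$Q_j(H_j)\le\frac{\ell/4+1/16+\log2}\ell\le\frac12 .$$
Outside $H_j$, at least $t/2$ of the plays are bad under $Q_j$. Therefore
$$\mathcal R\ge\frac{t\nabla}4\ge\frac{\ell\,\nabla}{256p\epsilon^2}\ge\frac{U\log(e\rho)}{512\rho}.$$

**Part (c).** Let group 1 be Bernoulli$(1/2)$, and give every other group the constant state $1/2-\epsilon$. Let $\bar Y_s$ be the mean of the first $s$ observations of group 1. If $\bar Y_s<1/2-\epsilon$, then CUCB-$0$ plays bad actions until group 1 is observed again. This takes $1/p$ epochs in expectation.

The variable $Z=(2s(\bar Y_s-1/2))^2$ has $\mathbb EZ=s$ and $\mathbb EZ^2\le3s^2$. The Paley–Zygmund inequality gives $\Pr(Z>s/4)\ge3/16$. By symmetry, $\Pr(\bar Y_s<1/2-\epsilon)\ge3/32$ for $s\le1/(16\epsilon^2)$. Hence
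$$\lim_{T\to\infty}\mathrm{Reg}(T)\ge\frac{3\nabla}{32p}\Big\lfloor\frac1{16\epsilon^2}\Big\rfloor\ge\frac{3U}{1024\rho}. \qquad∎$$

### 8.8 Proof of Corollary 1

In part (i), the lower bounds are Theorem 6(a) and (b). For $\rho\le1$, the upper bound is (3). Its constant term is absorbed because $\min\{1/\rho,T\nabla/U\}\ge1$. For $\rho\ge1$, the upper bound is Theorem 5, whose right side decreases in $p^*$ and $\nabla_{\min}$.

In part (ii), the upper bound is Theorem 2 with $\omega=1$ and $\lambda=0$. For the lower bound, apply Theorem 6(b) with $K=p$ and $B=\gamma/p$. Then $\rho=m$ and $U/\rho=\gamma^2/(p\nabla)$. The instances of Section 8.7 have $r_\theta(j)=\gamma\theta_j$, so they satisfy Assumptions 1 and 2 with $f(x)=\gamma x$. ∎
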